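\documentclass[11pt]{article}
\usepackage{times,fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof that SVD Denoises Nearest Neighbor Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider nearest neighbor search when $n$ points and a query lie in an unknown $k$-dimensional subspace of $\R^d$ and are seen only after Gaussian noise of variance $\sigma^2$ is added to every coordinate. \citet{ksw} showed that two SVD computations recover a $(1+\eps)$-approximate nearest neighbor of the clean data for $\sigma$ up to about $k^{-1/4}$. Our results are as follows:
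\begin{enumerate}
\item We give a one-page proof of their theorem from one Gaussian integral and the optimality of the truncated SVD. It cites no perturbation theorem, random matrix theorem or chi-squared tail bound, and it never estimates a distance.
\item The same proof relaxes their singular value condition from order $\eps$ to order $\sqrt\eps$, improves all three constants, and does not need $k\ge\ln n$ (Theorem~\ref{thm:main}).
\item The original statement leaves out some conditions on which its proof relies. We make them explicit and show that the statement is false without them (Proposition~\ref{prop:necessary}).
\end{enumerate}
\end{abstract}

\section{Introduction}

Nearest neighbor search asks which of $n$ given points is closest to a query. In high dimension, even slight noise on each coordinate can change the answer, since a noise vector has length about $\sigma\sqrt d$. A random projection \citep{jl} does not help, because the distances it preserves are the noisy ones. When the clean data has low dimension, projecting onto the top singular vectors is the natural remedy.

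\citet{aakk} introduced a semi-random model for this situation: arbitrary points in a $k$-dimensional subspace, perturbed by $d$-dimensional Gaussian noise. With the nearest neighbor at distance $1$, their guarantees need $\sigma$ to be polynomially small in $d$. \citet{ksw} showed that a simple SVD algorithm tolerates $\sigma$ of order $(k\ln n)^{-1/4}$, for fixed $\eps$ and $k\ge\ln n$, when the $k$-th singular value of the data is large enough. They also showed that the exponent $1/4$ is optimal.

Their proof of the upper bound is the only one we know of. It expands each projected squared distance into six terms and bounds four of them in separate lemmas. These rest on the $\sin\Theta$ theorem \citep{wedin}, the tail bound for the norm of a Gaussian matrix \citep{rv}, the chi-squared inequality of \citet{lm}, and a Gaussian tail bound. The outcome is a two-sided estimate of every distance, from which the correctness of the algorithm is deduced.

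Our contribution is a proof that bounds the probability of a wrong answer directly. It differs in three ways:
\begin{itemize}
\item \emph{Scores are compared and never expanded.} One application of Cauchy--Schwarz compares the nearest neighbor with all wrong answers at once. This replaces the expansion, the separate tail bounds and the distance estimates.
\item \emph{The SVD only has to keep clean vectors long.} That follows from its optimality and Pythagoras' theorem. The loss is quadratic in the noise, which is why $\sqrt\eps$ replaces $\eps$.
\item \emph{One integral suffices.} The Gaussian integral that compares the scores also bounds the norm of the noise matrix, in one displayed line.
\end{itemize}
Section~\ref{sec:discussion} credits the sources of the individual devices.

\subsection{High-level Overview}

Let $p_1,\dots,p_n$ be the clean points and $q$ the clean query, and let $\tilde p_j$ and $\tilde q$ be their noisy versions. Let $B$ and $A=B+C$ be the $d\times n$ matrices with columns $p_j$ and $\tilde p_j$. Superscripts $(1)$ and $(2)$ select the first and the last $n/2$ columns. The algorithm scores each point using a subspace learned from the other half.

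\begin{algorithm}[H]
\caption{The SVD algorithm of \citet[Section 1.1]{ksw}}
\label{alg:main}
\begin{algorithmic}[1]
\STATE For $i=1,2$, let $P^{(i)}$ be the orthogonal projection onto the top $k$ left singular vectors of $A^{(i)}$.
\STATE Put $P_j=P^{(2)}$ for $j\le n/2$ and $P_j=P^{(1)}$ for $j>n/2$.
\STATE Return an index $j$ minimizing the score $X_j=\norm{P_j(\tilde p_j-\tilde q)}^2$.
\end{algorithmic}
\end{algorithm}

Let $j^*$ be the true nearest neighbor, and scale so that $2\sigma^2=1$. If $j$ is returned, then $e^{tX_{j^*}/2}\cdot e^{-tX_j/2}\ge1$ for every $t>0$. Given its projection, each factor has an explicit expectation. The dimension enters these as $(1-t)^{-k/2}$ and $(1+t)^{-k/2}$, whose product is only $e^{O(kt^2)}$. So we can afford $t\approx k^{-1/2}$, which separates squared distances that differ by about $\sigma^2\sqrt k$. This is the source of the threshold $k^{-1/4}$.

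Write $s_k(\cdot)$ for the $k$-th largest singular value, and set
\[
r_0=\min_j\norm{p_j-q},\qquad s=\min\bigl(s_k(B^{(1)}),\,s_k(B^{(2)})\bigr).
\]

\begin{theorem}\label{thm:main}
Let $0<\eps\le1$ and $r\ge r_0$. If
\begin{equation}\label{eq:hyp}
\sigma\le\min\left(\sqrt{\frac{\eps}{48}}\,\frac{r}{(k\ln n)^{1/4}},\ \frac{\sqrt\eps\,s}{8\sqrt{n+d}},\ \frac{\eps\,r}{17\sqrt{\ln n}}\right),
\end{equation}
then with probability at least $1-1/n$, Algorithm~\ref{alg:main} returns an index $j$ with $\norm{p_j-q}\le(1+\eps)r$.
\end{theorem}

Comparing the three terms one by one gives the original theorem, with its original constants.

\begin{corollary}[{\citealp[Theorem 1.1]{ksw}}]\label{cor:ksw}
Let $d\le n$ and $\eps>0$. If
\[
\sigma\le\min\left(\sqrt{\frac{\eps}{240}}\,\frac{r_0}{(k\ln n)^{1/4}},\ \frac{\min(\eps,6)\,s}{75\sqrt n},\ \frac{\eps\,r_0}{36\sqrt{\ln n}}\right),
\]
then with probability at least $1-1/n$, the output of Algorithm~\ref{alg:main} is a $(1+\eps)$-approximate nearest neighbor.
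\end{corollary}

\begin{remark}[Reading the original statement]\label{rem:reading}
Corollary~\ref{cor:ksw} makes three points explicit.
\begin{enumerate}
\item \textbf{Dimension.} The condition $d\le n$ is assumed in Lemma 2.1 of \citet{ksw}, though not repeated in their theorem. That lemma also assumes $k\ge\ln n$, which we do not need.
\item \textbf{Range of $\eps$.} Their middle term has $\eps$ where we have $\min(\eps,6)$. The last step of their proof, $\frac{1+\eps/3}{1-\eps/3}\le1+\eps$, uses $\eps\le1$, and in that range the two agree.
\item \textbf{The query column.} Their text leaves the query out of the SVDs, while their pseudocode and their matrices $B^{(i)}$ include it. Their proof needs $P_j$ to be independent of the query noise. We therefore follow their text, and measure $s$ on the columns that enter the SVD.
\end{enumerate}
No proof can avoid these conventions: Section~\ref{sec:lower} gives a counterexample when any of them is dropped.
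\end{remark}

\noindent\textbf{Organization:} Section~\ref{sec:alg} contains the complete proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:ksw}. Section~\ref{sec:lower} and the appendix serve only to justify Remark~\ref{rem:reading}.

\section{Algorithmic Results}\label{sec:alg}

\subsection{The Model and Problem}

The points $p_1,\dots,p_n,q$ are fixed vectors in a $k$-dimensional subspace $V\subseteq\R^d$, and $n\ge2$ is even. The algorithm is given $k$, $\tilde p_j=p_j+c_j$ and $\tilde q=q+c_q$, where $c_1,\dots,c_n,c_q$ are independent $N(0,\sigma^2I_d)$ vectors and $\sigma>0$. Put $v_j=p_j-q\in V$. An index $j$ is a $(1+\eps)$-approximate nearest neighbor if $\norm{v_j}\le(1+\eps)r_0$. All matrix norms are spectral norms.

\subsection{Analysis}

Let $g$ be a standard Gaussian vector, $v$ a fixed vector, and $P$ a fixed orthogonal projection of rank $m$. For every real $t<1$,
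\begin{equation}\label{eq:gauss}
\E\,e^{t\norm{P(v+g)}^2/2}=(1-t)^{-m/2}\exp\left(\frac{t\norm{Pv}^2}{2(1-t)}\right).
\end{equation}
Indeed, in an orthonormal basis of the range of $P$ the integral factors over $m$ coordinates, and in each we complete the square: $t(\mu+z)^2-z^2=\frac{t\mu^2}{1-t}-(1-t)\bigl(z-\frac{t\mu}{1-t}\bigr)^2$.

\begin{lemma}\label{lem:noise}
With probability at least $1-\frac1{2n}$, we have $\norm C^2\le8\sigma^2(n+d)$.
\end{lemma}

\begin{proof}
Take $\sigma=1$, and let $y\sim N(0,I_n)$ and $z\sim N(0,I_d)$ be independent of each other and of $C$. If $w$ is a top right singular vector of $C$, then $\norm C\langle w,y\rangle\le\norm{Cy}$. Given $C$, the number $\langle w,y\rangle$ is $N(0,1)$. Given $y$, the vector $Cy$ has the law of $\norm y z$. Hence
\[
\E\,e^{\norm C^2/8}=\E\,e^{\norm C\langle w,y\rangle/2}\le\E\,e^{\norm{Cy}/2}=\E\,e^{\norm y\norm z/2}\le\E\,e^{(\norm y^2+\norm z^2)/4}=2^{(n+d)/2},
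\]
where the last step is \eqref{eq:gauss} with $t=1/2$. By Markov's inequality, the claim fails with probability at most $(\sqrt2/e)^{n+d}\le e^{-(n+1)/2}\le\frac1{2n}$.
\end{proof}

\begin{lemma}\label{lem:length}
If $s>0$, then $\norm{P^{(i)}v}^2\ge\bigl(1-4\norm C^2/s^2\bigr)\norm v^2$ for all $v\in V$ and $i=1,2$.
\end{lemma}

\begin{proof}
Write $P=P^{(i)}$. Among matrices of rank at most $k$, the truncated SVD $PA^{(i)}$ is closest to $A^{(i)}$ \citep{mirsky}. As $B^{(i)}$ is such a matrix, $\norm{(I-P)A^{(i)}}\le\norm{C^{(i)}}\le\norm C$, and so $\norm{(I-P)B^{(i)}}\le2\norm C$. Every $v\in V$ equals $B^{(i)}x$ for some $x$ with $\norm x\le\norm v/s$. Thus $\norm{(I-P)v}\le2\norm C\norm v/s$, and Pythagoras' theorem gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider the random set
\[
F=\bigl\{j:\ \norm{P_jv_j}^2\ge(1+\eps)r^2\bigr\}.
\]
On the event of Lemma~\ref{lem:noise}, the middle term of \eqref{eq:hyp} gives $4\norm C^2/s^2\le\eps/2$. Since $(1-\eps/2)(1+\eps)\ge1$, Lemma~\ref{lem:length} then puts every $j$ with $\norm{v_j}>(1+\eps)r$ in $F$. So it suffices to show that the output lies in $F$ with probability at most $n^{-2}\le\frac1{2n}$.

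Rescale so that $2\sigma^2=1$, and let $t=24\ln n/(\eps r^2)$. The first and last terms of \eqref{eq:hyp} give $\eps r^2\ge24\sqrt{k\ln n}$ and $\eps^2r^2\ge144\ln n$, that is,
\[
kt^2\le\ln n\qquad\text{and}\qquad t\le\eps/6.
\]
Fix $j^*$ with $\norm{v_{j^*}}\le r$, and put $S=e^{tX_{j^*}/2}$ and $T=\sum_{j\in F}e^{-tX_j/2}$. If the output lies in $F$, then $ST\ge1$. By the Markov and Cauchy--Schwarz inequalities,
\[
\Pr[ST\ge1]\le\E\sqrt{ST}\le\sqrt{\E S\cdot\E T}.
\]
Now $X_j=\norm{P_j(v_j+g_j)}^2$, where $g_j=c_j-c_q$ is standard Gaussian and independent of $P_j$. Also, $P_j$ determines whether $j\in F$. Apply \eqref{eq:gauss} to each term conditionally on its own projection, at $t$ for $S$ and at $-t$ for $T$:
\[
\E S\cdot\E T\le n\,(1-t^2)^{-k/2}\exp\left(-\frac{tr^2}{2}\left[\frac{1+\eps}{1+t}-\frac1{1-t}\right]\right).
\]
Since $t\le\eps/6\le1/6$, the bracket equals $\frac{\eps-(2+\eps)t}{1-t^2}\ge\frac\eps2$, and $(1-t^2)^{-k/2}\le e^{kt^2}\le n$. Therefore $\E S\cdot\E T\le n^2e^{-t\eps r^2/4}=n^{-4}$, as required.
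\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ksw}]
As $d\le n$, we have $\frac{6}{75\sqrt n}\le\frac1{8\sqrt{n+d}}$. If $\eps\le1$, apply Theorem~\ref{thm:main} with $r=r_0$. If $\eps>1$, apply it with $1$ in place of $\eps$ and $r=(1+\eps)r_0/2$, noting that $\sqrt\eps\,r_0\le r$ and $\eps r_0\le2r$.
\end{proof}

\subsection{Discussion}\label{sec:discussion}

\paragraph{Comparison to Prior Work.}
The algorithm, and the idea of conditioning on a projection learned from the other half, are taken from \citet{ksw}. Splitting for this purpose goes back at least to \citet{mcsherry}. The bounds on $(I-P)B^{(i)}$ and $(I-P)v$ in Lemma~\ref{lem:length} are known, and are the spectral norm case of \citet[Theorems 2 and 5]{lhz}. Lemma~\ref{lem:noise} is the classical Gaussian norm bound with a worse constant. Its proof uses an auxiliary Gaussian vector to linearize a square, as \citet{hkz} do for quadratic forms; \citet{lpc} also bound operator norms without nets by averaging a moment generating function. Identity \eqref{eq:gauss} is the noncentral chi-squared moment generating function, and the final step is a form of Chernoff's method. The two scales $(k\ln n)^{1/4}$ and $\sqrt{\ln n}$ appear earlier in noisy feature matching \citep{cd}. Our contribution is the way these pieces are put together, in particular the reduction to the single product $\E S\cdot\E T$.

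\paragraph{Dependence between the Scores.}
All scores share the query noise, and the noise in each half determines the projection used on the other. Cauchy--Schwarz and linearity of expectation make this irrelevant. The comparison uses only that $g_j$ is independent of $P_j$, for one $j$ at a time.

\paragraph{Counting the Query in $s$.}
Let $\bar s$ be defined like $s$, with $q$ appended to both halves. Then $s^2\ge\bar s^2-\norm q^2$. If $\norm q\le0.98\,\bar s$, it follows that $\bar s\le6s$. In that case the proof of Corollary~\ref{cor:ksw} for $\eps\le1$ goes through with $\bar s$ in place of $s$. The choice between $s$ and $\bar s$ thus matters only for very long queries.

\section{Lower Bounds}\label{sec:lower}

We now bound the failure probability from below when a convention of Remark~\ref{rem:reading} is dropped.

\begin{proposition}\label{prop:necessary}
Corollary~\ref{cor:ksw} becomes false after any one of the following changes:
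\begin{enumerate}
\item[(a)] $\tilde q$ is appended to each $A^{(i)}$ before the SVD, and $q$ to each $B^{(i)}$ in the definition of $s$;
\item[(b)] $q$ is appended to each $B^{(i)}$ in the definition of $s$, and the algorithm is unchanged;
\item[(c)] $\min(\eps,6)$ is replaced by $\eps$;
\item[(d)] the condition $d\le n$ is removed.
\end{enumerate}
In each case, for all large even $n$ there is an instance with $k\ge\ln n$ that meets the changed hypotheses and on which the algorithm fails with probability at least $1/3$.
\end{proposition}

Case (a) is the literal reading of the pseudocode and theorem in \citet{ksw}. There the learned subspace tilts toward the noise on the query, which displaces the query relative to its neighbors. In the other cases the learned subspace misses a direction of $V$. The proof is in the appendix.

\appendix
\section{Supplementary Material}

\subsection{Postponed Proof of Proposition~\ref{prop:necessary}}

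\paragraph{The instances.}
Let $\sigma=1$, $k=\lceil\ln n\rceil$, $h=n^{2/3}$, $V=\operatorname{span}(e_1,\dots,e_k)$ and $q=he_1$. Each half contains the points $he_2,\dots,he_k$. The first half also contains
\[
p_1=q-r_0e_1\qquad\text{and}\qquad p_2=q+n^{1/3}e_1,
\]
and the second half also contains $\eta e_1$. All other points are $0$. The table lists the parameters and the value of $s$ under the definition in force.
\begin{center}
\begin{tabular}{lccccc}
\toprule
Case & $\eps$ & $r_0$ & $\eta$ & $s$ & Limit taken\\
\midrule
(a), (b) & $1$ & $n^{1/4}$ & $0$ & $h$ & $d=n\to\infty$\\
(c) & $75\sqrt n\ln n$ & $n^{-1/5}$ & $1/\ln n$ & $1/\ln n$ & $d=n\to\infty$\\
(d) & $1$ & $n^{1/4}$ & $-h$ & $h$ & $n$ large and fixed, $d\to\infty$\\
\bottomrule
\end{tabular}
\end{center}
For large $n$, all three bounds on $\sigma$ hold by substitution. Every point other than $p_1$ is at distance at least $n^{1/3}>(1+\eps)r_0$ from $q$. Hence the algorithm fails whenever $X_2<X_1$. Write $P=P^{(2)}$ and $w_j=v_j+c_j-c_q$, so that $X_j=\norm{Pw_j}^2$ for $j=1,2$. Below, $O(\cdot)$ and $o(\cdot)$ are in probability, and refer to the norm when applied to a vector.

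\paragraph{Case (a).}
Let $E=[e_1,\dots,e_k]$. The noisy query and the noisy copies of $he_2,\dots,he_k$ in the second half form a matrix $D=hE+Z$, where $Z$ is standard Gaussian with first column $c_q$. The remaining columns of that half form a standard Gaussian matrix $G$. By Lemma~\ref{lem:noise}, $\norm Z$ and $\norm G$ are $O(\sqrt n)$. In particular, every singular value of $D$ is $(1+o(1))h$.

Let $Q$ project onto the column space of $D$. Let $U$ hold the top $k$ orthonormal eigenvectors of $DD^T+GG^T$, so that $P=UU^T$, and let $\Lambda$ be the diagonal matrix of their eigenvalues. These are at least $s_k(D)^2$, and $(I-Q)U\Lambda=(I-Q)GG^TU$. As $P$ and $Q$ have equal rank,
\[
\norm{P-Q}=\norm{(I-Q)U}\le\norm G^2/s_k(D)^2=O(n^{-1/3}).
\]
For $j=1,2$ we have $\norm{w_j}=O(\sqrt n)$, and therefore
\[
\sqrt{X_j}=\norm{Qw_j}+O(n^{1/6})=(1+o(1))\norm{D^Tw_j}/h+O(n^{1/6}).
\]
The vector $Z^Tw_j\in\R^k$ has mean $-ne_1$, which comes from the term $-\norm{c_q}^2$, and each of its entries has variance $O(n)$. Hence
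\[
D^Tw_j/h=E^Tw_j+Z^Tw_j/h=E^Tv_j-n^{1/3}e_1+O(\sqrt k).
\]
It follows that $\sqrt{X_1}=(1+o(1))n^{1/3}$ while $\sqrt{X_2}=O(n^{1/6})$. The failure probability tends to $1$.

\paragraph{Cases (b), (c) and (d).}
Here $P,c_1,c_2,c_q$ are independent, and it suffices to show that $\norm{P(v_2-v_1)}=o(1)$. Indeed, given $P$ and $c_q$, the vectors $Pw_1$ and $Pw_2$ are then independent Gaussians on the range of $P$, with identity covariance and means $o(1)$ apart. Their joint law is within total variation distance $o(1)$ of that of an i.i.d.\ pair, so $\Pr[X_2<X_1]\to1/2$. Note that $\norm{P(v_2-v_1)}\le2n^{1/3}\norm{Pe_1}$.

In case (b), the clean second half lies in $W=\operatorname{span}(e_2,\dots,e_k)$, so the law of $P$ is invariant under rotations of $W^\perp$. Since $P$ has trace $k$, we get $\E\norm{Pe_1}^2\le k/(d-k+1)$. Thus $n^{1/3}\norm{Pe_1}=o(1)$.

In case (c), the law of $A^{(2)}$ differs from that in case (b) by a shift of $\eta$ in one entry. The total variation distance is at most $\eta\to0$, so the same conclusion holds.

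In case (d), put $M=A^{(2)}$. As $d\to\infty$ with $n$ fixed, $M^TM/d\to I$ in probability and $\norm{M^Te_1}=O(1)$. The range of $P$ lies in the column space of $M$, so $\norm{Pe_1}\le\norm{M^Te_1}/s_{n/2}(M)=o(1)$. \qed

\end{document}
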